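# The Depth of One Weisfeiler-Lehman Iteration on Every Graph: A Routing Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing graph neural network (MPGNN) of width $w$ needs depth $\Omega(D+m/(w\log n))$ to simulate one iteration of the Weisfeiler-Lehman (WL) test without error. This bound is proved on specially constructed graphs, and it does not tell us the cost on a given graph. We determine that cost, up to polylogarithmic factors, for every graph and every width, with or without added nodes and edges. The input is a coloring together with a subset of the edges. The optimal depth is the time needed, for the worst pairing of the nodes, to route $\min\{\deg u,\deg v\}$ packets between each pair $u,v$. For polylogarithmic width and no added edges, it is also the inverse of a degree-matched conductance, which on regular graphs is the ordinary conductance. The known bound follows as a special case, and we show that it holds on every tree of bounded degree.

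## 1 Introduction

The WL test is the usual benchmark for the expressiveness of MPGNNs (Xu et al., 2019). Following Loukas (2020), one can measure the cost of meeting it in the CONGEST model, where depth is the number of rounds and width is the message size. The paper that introduced the RL-CONGEST model (Anonymous, Theorem 5) proves that a deterministic or zero-error simulation of one iteration requires

$$d=\Omega\Big(D+\frac{m}{w\log n}\Big)\tag{1}$$

in the worst case over graphs with $n$ nodes, $m$ edges and diameter $D$. It assumes $w=o(n/\log n)$ and no preprocessing. The same paper gives an algorithm of depth $O(D+m/w)$. Cui et al. (2026) remove the width restriction, establish the bound for colorings that arise on unattributed graphs, and continue the study of bounded-error simulation begun by Aamand et al. (2022).

Both proofs of (1) use two gadgets joined through a bottleneck. We replace this example with **a characterization that applies to every graph**:

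- **The WL Test Is as Hard as Routing.** The optimal depth lies between $\Omega(\rho_w/\log^4 n)$ and $O(\rho_w\log n)$, where $\rho_w$ is a degree-weighted routing time. This remains true after preprocessing that adds nodes or edges.

- **Conductance Determines the Depth of Narrow Networks.** Every graph requires depth $\Omega(D+1/(\Psi w\log n))$, where $\Psi$ is a degree-matched conductance. Bound (1) is the extreme case $\Psi=\Theta(1/m)$. Without added edges, depth $O(\Psi^{-1}\log^5 n)$ suffices.

- **Low-Degree Graphs Can Be Hard Even When Fully Known.** For polylogarithmic maximum degree, we obtain a characterization when the colors are the only input. In this setting (1) holds on every tree of bounded degree.

Section 2 defines the model, and Section 3 discusses earlier work. Section 4 states our results, and Section 5 lists open problems. All proofs are in the appendices.

## 2 Preliminaries

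### 2.1 Notations

Let $[n]=\{0,\dots,n-1\}$, and let $\{\!\{\cdot\}\!\}$ denote a multiset. Logarithms have base 2.

The *network* $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes. The *data graph* $H$ is a nonempty subgraph of $G$ without isolated nodes. The basic case is $H=G$. If preprocessing adds virtual nodes or edges, then $H$ is the graph before the additions and $G$ is the graph after them.

Degrees, the maximum degree $\Delta$ and the edge count $m$ refer to $H$. For an integer $k\geq1$, put $V_k=\{v\in V(H):\deg v\ge k\}$. Distances and cuts refer to $G$. Thus $D$ is the largest distance in $G$ between two nodes of $H$, and $\partial S$ is the set of edges of $G$ leaving $S$. A *word* has $L=\lceil\log n\rceil$ bits.

### 2.2 The Weisfeiler-Lehman Problem

Fix a number of colors $C$ with $|V(H)|\le C\le n^{O(1)}$.

**Definition 1 (WL Problem on $(G,H)$).** An instance consists of a coloring $\boldsymbol x\in[C]^{V(H)}$ and a set $F\subseteq E(H)$ of *marked* edges. The *type* of $u$ is
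$$\big(\boldsymbol x_u,\{\!\{\boldsymbol x_v:uv\in F\}\!\}\big).$$
Each node $u$ of $H$ is given its color and the marks on its incident edges. It must output $\boldsymbol y_u\in[C]$ so that $\boldsymbol y_u=\boldsymbol y_v$ exactly when $u$ and $v$ have the same type.

The marked edges form the input graph. The proof of (1) varies the edges in the same way, since its instances are subgraphs of one graph with $O(m)$ edges. Some such freedom is necessary for (1): if the input graph is fully known, gathering the colors at one node solves the problem in $O(D+n/w)$ rounds. Section 4.3 treats fully known graphs.

### 2.3 Distributed Computing Model

In each round of a CONGEST algorithm of *width* $w$, a node may send each neighbor in $G$ a message of at most $wL$ bits. The nodes' programs may depend on $G$, $H$, $C$ and $w$, but not on the instance. This is the known-topology setting of Haeupler et al. (2021). It corresponds to an MPGNN with node identifiers whose parameters are fitted to one graph.

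A *zero-error* algorithm may use shared randomness. Its outputs are irrevocable and are correct with probability 1. It has *depth* $d$, a positive integer, if on every instance the expected number of rounds until all outputs are produced is at most $d$. Deterministic algorithms are a special case.

Our lower bounds allow unlimited local computation. They also apply to algorithms that do not know $G$, or that send nothing over unmarked edges of $H$.

## 3 What Existing Bounds Leave Open

**The Edge Count Does Not Determine the Depth.** A clique and two cliques joined by an edge both have constant diameter and $\Theta(n^2)$ edges. At $w=1$, our results give depth $O(\log n)$ for the first and $\Omega(n^2/\log n)$ for the second. No bound based only on the orders of $n$, $m$ and $D$ can describe both.

**Topology-Dependent Bounds Are Known for Other Problems.** The closest result is due to Chattopadhyay et al. (2017), who relate bounded-error element distinctness on an arbitrary network to multicommodity flow. In their setting, hashing makes every input short. In ours no error is allowed, and the amount of data at a node is set by its degree.

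Haeupler et al. (2020; 2021) prove topology-dependent lower bounds for multiple unicasts and for optimization problems. Their tool, *moving cuts*, abstracts arguments of Peleg & Rubinovich (2000) and Das Sarma et al. (2012). Our Lemmas 1 and 3 are versions of that machinery, proved here in the form we need.

On the algorithmic side, ranking sorted types is the method of Anonymous (Theorem 6). Su & Vu (2019) simulate sorting networks by routing.

**Three Further Ingredients Are Needed.** We embed $\Omega(\deg v)$ bits of an Equality instance per node $v$ in an arbitrary graph, where neighborhoods may overlap and degrees may equal 1 (Lemmas 2 and 5). We sort types so that each comparison costs only the smaller of two degrees (Appendix D). Finally, we show that degree-matched cuts control path lengths as well as congestion (Appendix E).

## 4 Proposed Graph Parameters and Our Results

A *pairing* is a collection of node-disjoint ordered pairs of distinct nodes of $H$. The two nodes of a pair need not be adjacent.

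**Definition 2 (Routing Time).** Each pair $(u,v)$ of a pairing asks to deliver $\min\{\deg u,\deg v\}$ packets from $u$ to $v$. In each round, a packet waits or crosses one edge of $G$, and at most $w$ packets cross an edge in each direction. The *routing time* $\rho_w=\rho_w(G,H)$ is the least number of rounds within which every pairing has such a schedule.

**Definition 3 (Degree-Matched Conductance).** Let
$$\Psi=\min_{S,k}\frac{|\partial S|}{k\cdot\min\{|V_k\cap S|,\ |V_k\setminus S|\}},$$
where the minimum is over all $S\subseteq V$ and $k\ge1$ for which the denominator is positive.

If $G=H$ is regular, $\Psi$ is the usual conductance. In general, a cut counts as a bottleneck only to the extent that nodes on its two sides can have equal types.

### 4.1 The WL Test Is as Hard as Routing on Every Graph

Our main result is the following pair of bounds. The constants do not depend on $G$, $H$ or $w$.

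**Theorem 1.** *For every $(G,H)$ and every $w\ge1$, any deterministic or zero-error algorithm of width $w$ for the WL problem has depth $\Omega(\rho_w/\log^4n)$.*

**Theorem 2.** *For every $(G,H)$ and every $w\ge1$, there is a deterministic algorithm of width $w$ and depth $O(\rho_w\log n)$ for the WL problem. Its local computation takes polynomial time, given polynomial-size tables that do not depend on the instance.*

Hence there is no graph on which zero-error randomness, coding of messages or unlimited local computation beats sorting and forwarding by more than a polylogarithmic factor.

### 4.2 Conductance Determines the Depth of Narrow Networks

**Theorem 3.** *For every $(G,H)$ and every $w\geq1$, any deterministic or zero-error algorithm for the WL problem satisfies*
$$d=\Omega\Big(D+\frac1{\Psi\,w\log n}\Big).$$
*If $G=H$, there is a deterministic algorithm of width 1 and depth $O(\Psi^{-1}\log^5n)$.*

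For $G=H$ and polylogarithmic width, the optimal depth is therefore $1/\Psi$ up to polylogarithmic factors. The lower bound contains (1) with no logarithmic loss.

**Corollary 1.** *Let $m\in[n,n^2]$, $1\le D\le n$ and $w\ge1$. In the original setting, where the input graph is also the network, (1) holds on a family of connected graphs with $\Theta(n)$ nodes, $\Theta(m)$ edges and diameter $\Theta(D)$.*

For wide networks, diameter and cuts no longer determine the depth, so the routing time is needed.

**Proposition 1.** *There are bounded-degree graphs $G=H$ and widths $w$ with $D+1/(\Psi w)=O(\log^2n)$ on which every zero-error algorithm has depth $\Omega(\sqrt n)$.*

### 4.3 Low-Degree Graphs Can Be Hard Even When Fully Known

Now let $G=H$ and fix $F=E$, so that the colors are the only input. Nodes of different degrees then never share a type. Define $\rho_w^=$ as in Definition 2, allowing only pairs of nodes of equal degree.

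**Theorem 4.** *In this setting, the optimal deterministic and zero-error depths both lie between*
$$\Omega\big(\rho^=_w/(\Delta^4\log^3n)\big)\quad\text{and}\quad O(\rho_w^=\log n).$$
*On every tree with $\Delta=O(1)$, they are $\Omega(D+m/(w\log n))$.*

### 4.4 A Virtual Node Reduces the Edge Term to Its Square Root

Anonymous (Theorem 7) shows that a virtual node gives depth $O(1+\Delta/w)$, and proves no lower bound for this case. Theorem 3 supplies one.

**Corollary 2.** *Let $G$ be $H$ together with one node adjacent to all nodes of $H$. Then deterministic depth $O(1+\min\{\Delta,\sqrt m\}/w)$ suffices. There are graphs $H$ with $\Delta=\Theta(\sqrt m)$ that require zero-error depth $\Omega(\sqrt m/(w\log n))$.*

## 5 Some Open Problems

1. Our general upper bounds use knowledge of the network. Can one algorithm achieve depth $\rho_w\cdot\operatorname{polylog}n$ on all networks without it?
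2. How far can the gap between Theorems 1 and 2 be narrowed?
3. What characterizes the depth on fully known graphs of large degree?
4. We allow arbitrary input colorings, as in the original WL problem. Is there a similar characterization for the restricted colorings of Cui et al. (2026)?

## 6 Conclusions

On every graph, one error-free WL iteration costs as much as a degree-weighted routing task, up to polylogarithmic factors. For narrow networks without added edges, this cost can be read off from the cuts of the graph. The earlier worst-case bound is the case of the smallest possible conductance.

## References

A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

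Anonymous. Rethinking the expressiveness of GNNs: A computational model perspective. Manuscript.

A. Chattopadhyay, M. Langberg, S. Li, A. Rudra. Tight network topology dependent bounds on rounds of communication. *SODA*, 2017. arXiv:1608.03313.

G. Cui, Y. Guo, Z. Wei, H.-H. Su. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? *NeurIPS*, 2026. arXiv:2410.01308.

A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.* 41, 2012.

B. Haeupler, D. Wajc, G. Zuzic. Network coding gaps for completion times of multiple unicasts. *FOCS*, 2020.

B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. *STOC*, 2021.

D. Knuth. *The Art of Computer Programming*, Vol. 3, 2nd ed. Addison-Wesley, 1998.

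T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.

T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Comput.* 30, 2000.

H.-H. Su, H. Vu. Distributed data summarization in well-connected networks. *DISC*, 2019.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

# Appendices

## A Moving Cuts and Communication Complexity

A *potential* is a map $\phi:V\to\mathbb Z$. The *gap* of an edge $uv$ is $|\phi(u)-\phi(v)|$. Define
$$\operatorname{cost}(\phi)=\sum_{uv\in E}\max\{0,\ |\phi(u)-\phi(v)|-1\}.$$

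**Lemma 1 (after Haeupler et al., 2020).** *Consider $R\ge1$ rounds of a deterministic algorithm of width $w$. Suppose Alice holds the inputs of the nodes with $\phi\le0$, Bob holds those of the nodes with $\phi\ge2R$, and all other inputs are fixed. Then each player can compute the final states of their own nodes by a protocol whose transcript has a fixed length of at most $4wL\operatorname{cost}(\phi)$ bits.*

*Proof.* We maintain the following invariant. After round $r$, Alice knows the states of the nodes with $\phi<2R-r$, and Bob knows the states of the nodes with $\phi>r$. It holds for $r=0$, and for $r=R$ it gives each player the required states.

Consider round $r\in\{1,\dots,R\}$. Alice needs all messages sent to nodes $u$ with $\phi(u)<2R-r$. She can compute those whose sender $v$ has $\phi(v)\le2R-r$. Any other sender has $\phi(v)>2R-r\ge r$, so Bob can compute the message and send it to her. For a given edge, this happens only when $\phi(u)<2R-r<\phi(v)$. Hence Bob sends at most $\operatorname{cost}(\phi)$ messages over all rounds.

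Symmetrically, Alice sends Bob the message from $u$ to $v$ whenever $\phi(u)<r<\phi(v)$. She knows the state of $u$ because $\phi(u)<r\le 2R-r$. She too sends at most $\operatorname{cost}(\phi)$ messages.

The list of transmissions depends only on $\phi$ and $R$. A message of at most $wL$ bits can be encoded in exactly $2wL$ bits. ∎

The next lemma is a fooling-set argument. The $\log C$ bits of a node's input color cancel the $\log C$ bits of its output color, so that even one further bit per node counts.

**Lemma 2.** *Let $(a_i,b_i)_{i\in I}$ be disjoint pairs of nodes, called terminals, and let $k_i\ge0$ be integers. Give each of $a_i,b_i$ its own value in $Z_i=[C]\times\{0,1\}^{k_i}$. Suppose that every choice of values defines a WL instance such that:*

1. *starting from the values at the terminals, one round suffices for every node to learn its part of the instance;*
2. *$a_i$ and $b_i$ have equal types exactly when they have equal values.*

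*Suppose a zero-error algorithm of width $w$ and depth $d$ solves these instances. If $\phi(a_i)\le0$ and $\phi(b_i)\ge10d$ for all $i$, then*
$$\operatorname{cost}(\phi)\ge\frac{\sum_i k_i}{4wL}.$$

*Proof.* Put $K=\sum_ik_i$ and $Z=\prod_iZ_i$. Write $(z,z')$ for the instance in which the $a_i$ hold $z\in Z$ and the $b_i$ hold $z'\in Z$.

By Markov's inequality, each instance is finished within $4d$ rounds with probability at least $3/4$. There are finitely many instances. We can therefore fix the randomness so that the algorithm is correct on all of them, and finishes within $4d$ rounds on $(z,z)$ for at least $\frac34|Z|$ values of $z$. Call these values *good*.

Apply Lemma 1 to the preliminary round followed by $4d$ rounds of the algorithm. This is allowed because $2(4d+1)\le10d$. The transcript has some fixed length $b\le4wL\operatorname{cost}(\phi)$.

To each good $z$, associate the transcript on $(z,z)$ and the colors output by the $a_i$ on that instance. Suppose that good values $z\ne z'$ receive the same data. By the rectangle property, $(z,z')$ has that same transcript. On $(z,z')$, the $a_i$ thus output as on $(z,z)$, and the $b_i$ output as on $(z',z')$. Correctness on $(z',z')$ and the equality of the associated colors show that $a_i$ and $b_i$ output the same color for every $i$. This is incorrect for any $i$ with $z_i\ne z_i'$.

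The association is therefore injective, and $2^bC^{|I|}\ge\frac34\,2^KC^{|I|}$. Since $b$ and $K$ are integers, $b\ge K$. ∎

## B From Moving Cuts to Routing

Let $h\geq1$ be an integer and let $\sigma>0$. Call $U\subseteq V$ *$(h,\sigma)$-linked* if every potential satisfies
$$\operatorname{cost}(\phi)\ge\sigma\cdot\min\big\{|\{u\in U:\phi(u)\le0\}|,\ |\{u\in U:\phi(u)\ge h\}|\big\}.$$

The next proof combines LP duality, as in Haeupler et al. (2020), with ball growing, as in Leighton & Rao (1999).

**Lemma 3.** *If $U$ is $(h,\sigma)$-linked, then any disjoint pairs in $U$ can be joined by fractional flows of one unit each, along simple paths with at most $5hL$ edges, with total load $O(hL^2/\sigma)$ on every edge.*

*Proof.* Put $t=5hL$ and $\gamma=4t/\sigma$. Given $q\geq1$ disjoint pairs, maximize the total flow along simple paths with at most $t$ edges, allowing at most one unit per pair and load at most $\gamma$ per edge. We claim that the optimum is at least $q/4$.

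**Duality.** Suppose it is smaller. Then there are $z_i,y_e\ge0$ with
$$\sum_iz_i+\gamma\sum_ey_e<q/4,$$
such that $z_i+\sum_{e\in P}y_e\ge1$ for every allowed path $P$ of pair $i$. The number $q'$ of pairs with $z_i\le1/2$ is at least $q/2$.

Give edge $e$ the integer length $1+\lfloor2ty_e\rfloor\ge\max\{1,2ty_e\}$. In this metric, each of the $q'$ pairs is at distance at least $t$. Indeed, a simple path joining it either has more than $t$ edges or satisfies $\sum_{e\in P}y_e\ge1/2$. Consequently, a ball of radius less than $t/2$ contains at most $q'$ of their $2q'$ endpoints.

**Ball growing.** Start with the set $X$ of these endpoints and with $A=\emptyset$. Repeat the following step. Choose $v\in X$, and let $X_j$ be the set of nodes of $X$ within distance $jh$ of $v$. Take the least $j\ge0$ with $|X_{j+1}|\le2|X_j|$. Add $X_j$ to $A$, and delete $X_{j+1}$ from $X$.

In each step $2^j\le|X_j|\le n$, so $(j+1)h\le2Lh<t/2$. A step therefore deletes at most $q'$ nodes. Stop as soon as at least $q'/2$ nodes have been deleted in total. Then $|A|\ge q'/4\ge q/8$ and $|X|\ge q'/2\geq q/8$. By the triangle inequality, every node left in $X$ is at distance more than $h$ from $A$.

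Let $\phi$ be the distance from $A$. Since $U$ is linked, $\operatorname{cost}(\phi)\ge\sigma q/8$. But the gap of an edge is at most its length, so
$$\operatorname{cost}(\phi)\le2t\sum_ey_e<\frac{tq}{2\gamma}=\frac{\sigma q}{8}.$$
This contradiction proves the claim.

**Iteration.** In a flow of value at least $q/4$, at least $q/8$ pairs receive at least $1/8$ each. Scale their flows to one unit, which gives load at most $8\gamma$. Remove these pairs and repeat. All pairs are served after $O(L)$ repetitions, with total load $O(\gamma L)=O(hL^2/\sigma)$. ∎

We use the following theorem of Leighton, Maggs & Rao (1994). Suppose packets are assigned simple paths of length at most $t$, with at most $c$ paths through each edge. Then they can be delivered in $O(c+t)$ rounds, with at most one packet crossing each edge per round.

**Lemma 4.** *Suppose each of at most $n^2$ packets has a probability distribution on simple paths of length at most $t$ from its origin to its destination. If the expected number of paths through each edge is at most $\mu$, then the packets can be delivered at width $w$ in $O(t+L+\mu/w)$ rounds.*

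*Proof.* If $w\ge n^2$, no packet has to wait. Otherwise, let each packet independently choose a path from its distribution and a uniformly random lane in $[w]$. There are at most $n^4$ combinations of an edge and a lane. By the Chernoff bound and a union bound, some outcome places $O(\mu/w+L)$ paths on each combination. Apply the theorem above to each lane, and run the $w$ schedules simultaneously. ∎

## C Proof of Theorem 1

**Lemma 5.** *If the WL problem on $(G,H)$ has a zero-error algorithm of width $w$ and depth $d$, then $V_k$ is $\big(10d,\frac{k}{512wL}\big)$-linked for every $k\ge1$.*

*Proof.* Let $(a_i,b_i)$, $i=1,\dots,p$, be disjoint pairs in $V_k$ with $\phi(a_i)\le0$ and $\phi(b_i)\ge10d$. We must show that $\operatorname{cost}(\phi)\ge pk/(512wL)$. Throughout this proof, adjacency refers to $H$.

Put $\kappa=\lceil k/2\rceil$. If $k\ge2$, every node of a pair has at least $\kappa$ neighbors outside that pair. If $k=1$, this can fail only when $a_i$ and $b_i$ are adjacent. Each such pair contributes at least 1 to the cost, so we are done if there are at least $p/2$ of them. Otherwise, discard them. We are left with at least $p/2$ pairs in which both nodes have at least $\kappa$ neighbors outside the pair.

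**Choosing the fixed colors.** Activate each remaining pair independently with probability $1/2$. The nodes of active pairs are the terminals. Independently, give every node of $H$ a uniformly random tentative color in $[\kappa]\subseteq[C]$. For an active pair $i$, let $\Gamma_i$ be the set of colors that occur both on a non-terminal neighbor of $a_i$ and on a non-terminal neighbor of $b_i$. For an inactive pair, put $\Gamma_i=\emptyset$.

Fix a pair $i$ and a color $c\in[\kappa]$. The probability that no neighbor of $a_i$ outside the pair has tentative color $c$ is at most $(1-1/\kappa)^\kappa\le1/e$. The same holds for $b_i$. So both have such a neighbor with probability at least $1-2/e>1/4$.

Condition on tentative colors for which this happens, and select one such neighbor for each of $a_i,b_i$. The selected nodes belong to at most two other pairs. With probability at least $1/8$, pair $i$ is active and those pairs are not. Hence $\Pr[c\in\Gamma_i]\ge1/32$. We can therefore fix an outcome with
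$$\sum_i|\Gamma_i|\ge\frac p2\cdot\frac\kappa{32}\ge\frac{pk}{128}.$$

**Defining the instances.** Non-terminals keep their tentative colors. For each terminal $u$ of pair $i$ and each $c\in\Gamma_i$, fix an edge $e(u,c)$ of $H$ from $u$ to a non-terminal of color $c$.

A value of $u$ is a pair $(x,T)$ with $x\in[C]$ and $T\subseteq\Gamma_i$. Given this value, $u$ takes color $x$ and marks the edges $e(u,c)$ for $c\in T$. No other edges are marked.

Every marked edge has exactly one terminal endpoint. The type of $u$ is therefore exactly $(x,T)$, whatever the other terminals hold. The terminals can announce their marks in one round. Lemma 2, applied to the active pairs with $k_i=|\Gamma_i|$, gives the required bound. ∎

*Proof of Theorem 1.* Suppose there is a zero-error algorithm of depth $d$, and fix a pairing. Divide its pairs into $L$ groups, indexed by $k\in\{1,2,4,\dots,2^{L-1}\}$, according to
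$$k\le\min\{\deg u,\deg v\}<2k.$$

By Lemmas 5 and 3, group $k$ has unit flows with path length $O(dL)$ and load $O(dwL^3/k)$. Each of its pairs sends fewer than $2k$ packets. Use the pair's flow as the path distribution of each packet. Summing over the groups, the expected load of an edge is $O(dwL^4)$. Lemma 4 now gives $\rho_w=O(dL^4)$. ∎

## D Proof of Theorem 2

There is a sorting network on $N$ positions with $O(\log N)$ layers of disjoint comparators (Ajtai et al., 1983). We may assume that every comparator sends the smaller key to the position of smaller index (Knuth, 1998, Section 5.3.4, Exercise 16).

For a pairing fixed in advance, each pair $(u,v)$ can transfer $O(\min\{\deg u,\deg v\})$ words in $O(\rho_w)$ rounds, by repeating an optimal schedule a constant number of times. The schedule is stored in the nodes' tables, so packets need no headers. The algorithm uses $O(\log n)$ fixed pairings.

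List the nodes of $H$ as $v_0,\dots,v_{N-1}$ in order of nondecreasing degree. The *size* of a type is the cardinality of its multiset. Order types first by size and then lexicographically. For $\delta\ge1$, a type of size at most $\delta$ occupies $O(\delta)$ words.

1. **Form the types.** Nodes exchange colors in $O(1)$ rounds. Each node takes its type as its key.

2. **Sort.** Run the sorting network with position $i$ stored at $v_i$. We maintain the invariant that the key at $v_i$ has size at most $\deg v_i$. It holds initially because $F\subseteq E(H)$.

   For a comparator with $i<j$, node $v_i$ sends its key to $v_j$. Node $v_j$ keeps the larger key and returns the smaller one, with a bit recording whether a swap occurred. Both transmitted keys have size at most $\deg v_i=\min\{\deg v_i,\deg v_j\}$. The retained key has size at most $\deg v_j$. So the invariant is preserved, and a layer takes $O(\rho_w)$ rounds.

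3. **Detect changes.** For $i\ge1$, node $v_{i-1}$ sends its key to $v_i$. By the invariant, two pairings suffice. Set $f_i=1$ if the two keys differ and $f_i=0$ otherwise, with $f_0=0$.

4. **Rank.** Compute the prefix sums of the $f_i$ by doubling. In step $s=0,\dots,\lceil\log N\rceil-1$, each $v_i$ with $i+2^s<N$ sends its current sum to $v_{i+2^s}$, which adds it to its own. These transmissions split into two pairings according to the parity of $\lfloor i/2^s\rfloor$. Each node now holds the rank of its key among the distinct keys, a number in $[N]\subseteq[C]$.

5. **Return the ranks.** Undo the recorded swaps in reverse order, moving ranks in place of keys. Each node receives the rank of its own type and outputs it.

The total depth is $O(\rho_w\log n)$. Each schedule has polynomial length, so the tables and the local computations are polynomial. ∎

## E Proof of Theorem 3

**Lower bound.** Let $u,v\in V(H)=V_1$ be at distance $D$, and let $\phi$ be the distance from $u$. This potential has cost 0, so Lemma 5 forces $D<10d$.

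Next, let $S$ and $k$ attain $\Psi$, and put $p=\min\{|V_k\cap S|,|V_k\setminus S|\}$. Set $\phi=0$ on $S$ and $\phi=10d$ elsewhere. Lemma 5 gives
$$10d\,|\partial S|\ge\frac{pk}{512wL},\qquad\text{that is,}\qquad d\ge\frac1{5120\,\Psi wL}.$$

**Upper bound.** Let $G=H$. By Theorem 2, it suffices to prove $\rho_1=O(L^4/\Psi)$. Taking $S$ to be one node of minimum degree, and $k$ to be its degree, shows that $\Psi\le1$.

Fix a potential $\phi$ and put $S_j=\{v:\phi(v)\le j\}$. Call an integer $j$ *flat* if more than half of the edges of $\partial S_j$ have gap 1.

*There are $O(L^3/\Psi)$ flat integers.* Let $j$ be flat. Every edge of gap 1 in $\partial S_j$ has an endpoint of potential $j$. Since $G=H$, the nodes of potential $j$ have total degree greater than $|\partial S_j|/2$. So for some $k\in\{1,2,4,\dots,2^{L-1}\}$, more than $|\partial S_j|/(4kL)$ of them have degree in $[k,2k)$. Assign $j$ to one such $k$.

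Fix $k$, and write $s_j=|V_k\cap S_j|$, $\bar s_j=|V_k\setminus S_j|$ and $\varepsilon=\Psi/(4L)$. If $j$ is assigned to $k$, the definition of $\Psi$ gives
$$s_j-s_{j-1}=\bar s_{j-1}-\bar s_j>\frac{|\partial S_j|}{4kL}\ge\varepsilon\min\{s_j,\bar s_j\}.$$
Thus $s_j>(1+\varepsilon)s_{j-1}$ or $\bar s_{j-1}>(1+\varepsilon)\bar s_j$. Both sequences are monotone and take integer values between $0$ and $n$. Each alternative therefore occurs $O(L/\varepsilon)$ times. Summing over the $L$ values of $k$ proves the claim.

*Every $V_k$ is linked.* Choose an integer $h=O(L^3/\Psi)$ that is at least twice the bound just proved. It does not depend on $\phi$. Suppose $V_k$ has at least $p$ nodes with $\phi\le0$ and at least $p$ nodes with $\phi\ge h$. Then $|\partial S_j|\ge\Psi kp$ for all $j\in[h]$.

At least $h/2$ of these $j$ are not flat. For each of them, $\partial S_j$ contains at least $\Psi kp/2$ edges of gap at least 2. An edge of gap $g\ge2$ lies in $g$ of the cuts $\partial S_j$, and it contributes $g-1\ge g/2$ to the cost. Therefore
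$$\operatorname{cost}(\phi)\ge\frac12\cdot\frac h2\cdot\frac{\Psi kp}2,$$
and $V_k$ is $(h,h\Psi k/8)$-linked.

*Routing.* Group any pairing as in the proof of Theorem 1. Lemma 3 gives group $k$ unit flows with path length $O(L^4/\Psi)$ and load $O(L^2/(\Psi k))$. The expected packet load over all groups is $O(L^3/\Psi)$. Lemma 4 gives $\rho_1=O(L^4/\Psi)$. ∎

## F Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Let $k=\lceil m/n\rceil$, and let $Q$ be a $k$-regular bipartite graph on $2n$ nodes. Let $H$ consist of two disjoint copies of $Q$. To form $G$, give each copy a hub adjacent to all its nodes, and join the two hubs by a path with $D$ edges. Also join all nodes of a third copy of $Q$, which is not part of $H$, to the first hub. Take $C=|V(G)|$. Cutting one edge of the path shows that $\Psi\le1/(2nk)\le1/(2m)$.

Given an instance $(\boldsymbol x,F)$, delete the unmarked edges of $H$ from $G$ and give color 0 to all nodes outside $H$. The resulting graph is connected, with $\Theta(n)$ nodes, $\Theta(m)$ edges and diameter $\Theta(D)$.

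In this graph, the type of every node of $H$ gains exactly one neighbor of color 0. Equality of types within $H$ is thus unchanged. An algorithm for these graphs in the original setting therefore solves the WL problem on $(G,H)$, and Theorem 3 gives (1). ∎

*Proof of Proposition 1.* The construction follows the pattern of Peleg & Rubinovich (2000). Take the $s\times s$ grid, with $n=s^2$ large. Add the edges of a balanced binary search tree on each column, ordered by row index. Add one more such tree on the first row, ordered by column index.

The maximum degree is at most 10, and $D=O(\log n)$. The grid alone has edge expansion $\Omega(1/s)$, so $\Psi=\Omega(1/s)$.

Give the nodes of column $j\in[s]$ potential $j-\lfloor s/3\rfloor$. Only the tree on the first row contributes to the cost. Each of its $O(\log s)$ levels contributes $O(s)$, so $\operatorname{cost}(\phi)=O(s\log s)$.

If $10d\le s/3$, then $\Omega(n)$ nodes have $\phi\le0$ and $\Omega(n)$ nodes have $\phi\ge10d$. Lemma 5 then forces $w=\Omega(s/\log^2n)$. Choose $w=\lfloor cs/\log^2n\rfloor$ for a sufficiently small constant $c>0$. Then $d>s/30$, whereas $D+1/(\Psi w)=O(\log^2n)$. ∎

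## G Proof of Theorem 4

**Upper bound.** Run the algorithm of Appendix D on each degree class, with all classes in parallel. Every pair used consists of nodes of equal degree. Give each class its own block of output colors, with as many colors as the class has nodes.

**Lower bound.** Suppose there is a zero-error algorithm of depth $d$. Let $U$ be the set of nodes of degree exactly $k$. We claim that $U$ is $\big(10d,\frac1{32\Delta^2wL}\big)$-linked. Let $A,B\subseteq U$ each have $p\ge1$ nodes, with $\phi\le0$ on $A$ and $\phi\ge10d$ on $B$.

Suppose we have $q$ pairs from $A\times B$ whose $2q$ nodes are at pairwise distance at least 3. Their closed neighborhoods are disjoint. A terminal with value $(x,b)\in[C]\times\{0,1\}$ takes color $x$ and tells one fixed neighbor to take color $b$. All remaining nodes have color 0. The terminal's type is $(x,\{\!\{b,0,\dots,0\}\!\})$, with a multiset of size $k$. Lemma 2 gives
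$$\operatorname{cost}(\phi)\ge q/(4wL).\tag{2}$$

If $p\ge4\Delta^2$, choose terminals greedily, alternating between $A$ and $B$. Each choice excludes at most $2\Delta^2$ nodes. We obtain $q=\lfloor p/(4\Delta^2)\rfloor\ge p/(8\Delta^2)$ pairs, and (2) proves the claim.

If $p<4\Delta^2$, it suffices to show that the cost, an integer, is nonzero. If it were zero, $A$ and $B$ would be at distance at least $10d$. Then (2) with $q=1$ would give a contradiction.

By Lemma 3, the pairs within one degree class have unit flows with path length $O(dL)$ and load $O(d\Delta^2wL^3)$. There are at most $\Delta$ classes and at most $\Delta$ packets per pair. Lemma 4 gives $\rho_w^==O(d\Delta^4L^3)$.

**Trees.** The ends of a longest path both have degree 1. Applying the claim to the distance from one end gives $10d>D$.

Some degree class $U$ has $|U|\ge\max\{2,n/\Delta\}$. Choose a node whose removal leaves at most $|U|/2$ nodes of $U$ in each component. One component contains at least $(|U|-1)/\Delta$ nodes of $U$. The edge leading to it thus has $\Omega(n/\Delta^2)$ nodes of $U$ on each side.

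Set $\phi=0$ on one side and $\phi=10d$ on the other. The cost is less than $10d$, so the claim yields $d=\Omega(n/(\Delta^4wL))$. Since $m=n-1$, the bound follows. ∎

## H Proof of Corollary 2

Orient each edge of $H$ toward the endpoint of larger degree, breaking ties by identifier. This takes $O(1)$ rounds and needs no knowledge of $H$. A node of out-degree $a$ has $a$ neighbors of degree at least $a$, so $a\le\min\{\Delta,\sqrt{2m}\}$.

Each node sends its color and its marked outgoing edges to the virtual node. The virtual node computes all types and returns their ranks. This takes $O(1+\min\{\Delta,\sqrt m\}/w)$ rounds.

For the lower bound, let $H$ consist of two disjoint cliques on $s+1$ nodes, so that $\Delta=s=\Theta(\sqrt m)$. Take $S$ to be one clique and $k=s$. Then $|\partial S|=s+1$, and so $\Psi\le1/s$. Theorem 3 gives $d=\Omega(s/(w\log n))$. ∎
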